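\documentclass[a4paper,10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Op}{\mathcal{A}}
\newcommand{\VS}{\mathcal{V}}
\newcommand{\RS}{\mathcal{R}}
\newcommand{\KRS}{\mathcal{KR}}
\newcommand{\PS}{\mathcal{P}}
\newcommand{\ZS}{\mathcal{Z}}
\newcommand{\skp}[1]{\langle #1 \rangle}
\newcommand{\Sweep}{\operatorname{Sweep}}

\title{A rational conjugate gradient method with one linear solve per step
and optimal overhead}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how to compute, in exact arithmetic, the successive least-squares
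solutions of a linear operator equation in rational Krylov spaces. The
rational CG method of Kindermann and Zellinger does this for spaces in which
polynomial and rational steps alternate, with two Tikhonov solves per rational
step. We first extend it to a two-term recursion for every sequence of steps,
which includes the aggregation method. For distinct regularization parameters
that are fixed in advance, we then remove the second solve: $N$ iterates are
obtained with one solve per rational step, $O(\log N)$ stored vectors, and
$O(N\log N)$ operator products. Finally, we prove a lower bound for compact
operators of infinite rank and deterministic methods that build all iterates,
in order, from the right-hand side by products, solves, and linear
combinations. For the mixed and the aggregation spaces, it shows that the
logarithmic overhead is of optimal order, and that bounded storage and $O(N)$
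operations force asymptotically two solves per rational step.
\end{abstract}

\section{Introduction}
Let $A:X\to Y$ be a bounded linear operator between real Hilbert spaces, let
$y\in Y$, and consider the least-squares problem
\[ \min_{x\in X}\|Ax-y\|. \]
If $A$ is ill-conditioned, a common remedy is to pass to the Tikhonov solutions
\[ x_\alpha=(A^*A+\alpha I)^{-1}A^*y,\qquad \alpha>0. \]
The aggregation method \cite{CPX}, in the form studied in \cite{KZ}, minimizes
the residual over the span $\RS^n$ of $n$ such solutions. This span is a
rational Krylov space. The cost of working in it has three parts. A
\emph{solve} is an application of $(A^*A+\alpha I)^{-1}$ to one real vector, a
\emph{product} is an application of $A^*A$, and the third part is the number
of stored vectors. Solves are usually far more expensive than products.

Our starting point is the rational conjugate gradient (CG) method of Kindermann
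and Zellinger. Their main result \cite[Theorem~3]{KZ} states that a short
recursion yields the minimizers in the mixed spaces $\KRS^n$, in which Tikhonov
solutions alternate with ordinary Krylov vectors. They point out two
limitations. The recursion does not apply to $\RS^n$, for which they doubt that
one exists. Moreover, each rational step takes two solves, whereas methods that
store a full basis take one, and they report that they found no way around this
other than joining the two right-hand sides into a complex one.

We address both points. With the notation of Section~\ref{sec:spaces}, we give
in Section~\ref{sec:two} a two-term recursion for an arbitrary sequence of
rational and Krylov steps (Theorem~\ref{th:two}). In Section~\ref{sec:one} we
eliminate its second solve, provided that the regularization parameters are
distinct and known in advance (Theorem~\ref{th:one}). The following table
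compares the cost of producing all of the first $N$ iterates when $K$ of the
steps are rational.
\begin{center}\small
\begin{tabular}{l|ccc}
Method & Solves & Products & Vectors\\ \hline
Aggregation, rational Arnoldi \cite{Ruhe,KZ} & $K$ & $O(N)$ & $O(N)$\\
Rational CG \cite{KZ}, for $\KRS^n$ only & $2K$ & $O(N)$ & $O(1)$\\
Iterated Tikhonov followed by CG \cite{Kin} & $K$ & $O(N^2)$ & $O(1)$\\ \hline
Theorem~\ref{th:one} & $K$ & $O(N\log N)$ & $O(\log N)$\\
Theorem~\ref{th:one}, any $m\ge1$ & $K$ & $N+mK^{1+1/m}$ & $m+7$
\end{tabular}
\end{center}

In Section~\ref{sec:lower} we show that this trade-off cannot be improved
substantially. There, $A$ is compact with infinite rank, and we admit every
deterministic method that generates its vectors from $A^*y$ by products,
solves, and linear combinations, sees the data through inner products, and
delivers all iterates in order. If such a method stores $M$ vectors and always
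saves $\sigma\ge18^{M+1}$ of the $2K$ solves, then for some data it performs at
least
\[ \tfrac{M+1}{36}\,\sigma^{1+1/(M+1)}-N \]
products and solves (Theorem~\ref{th:lower}). In particular, this class
contains no short recursion for $\RS^n$ or $\KRS^n$ with one solve per
rational step.

All results assume exact arithmetic, as does the theorem in \cite{KZ}. We do
not analyze rounding errors and report no experiments. The saving is relevant
when each right-hand side has its own cost, as with an inner iterative solver.
It is small if a factorization can be reused.

We close with related work. A three-term recurrence for orthogonal rational
functions with arbitrary real poles is known \cite{BGHN,DB}; see \cite{PR} for
recurrences of a different form. It underlies the rational Lanczos method of
G\"uttel \cite[Section~5.2]{Guttel}, who names its two solves per step as a
drawback. Palitta, Pozza, and Simoncini \cite{PPS} soften this by solving for
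both right-hand sides as a block. Theorem~\ref{th:two} can be regarded as a CG
form of that recurrence. Grimm \cite{Grimm} has a CG method with one solve per
step, but for a constant parameter. Kindermann \cite{Kin} proves convergence
rates for the minimizers in $\RS^n$ and $\KRS^n$, and he observes that the
$n$th minimizer results from iterated Tikhonov regularization followed by $n$
CG steps. Repeating the CG part for each $n$ gives the third row of the table.
Among our tools, the Christoffel--Darboux formula and functions of the second
kind are classical \cite{BGHN}, the schedule in Section~\ref{sec:one} is
Griewank's binomial checkpointing \cite{Griewank}, and Section~\ref{sec:lower}
uses minimal polynomial bases \cite{Forney} and an adversary in the spirit of
\cite{NY}. Lower bounds of a similar shape are known for traversing a chain of
values backwards \cite{Griewank,CJ}. They concern stored members of one chain
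and do not cover arbitrary linear combinations.

To our knowledge, the one-solve method and the lower bound are new, and they
are the main contributions of this article.

\section{Rational Krylov spaces}\label{sec:spaces}
We write $\Op:=A^*A$ and $b:=A^*y$ and assume $b\ne0$. To each step $n\ge1$ we
assign a parameter $\alpha_n\in(0,\infty]$. The step is called \emph{rational}
if $\alpha_n<\infty$, in which case we put $\xi_n:=-\alpha_n$, and a
\emph{Krylov step} otherwise. Let
\[ \ell_n(\lambda):=1+\lambda/\alpha_n,\qquad q_n:=\ell_1\cdots\ell_n,\qquad
q_0:=1, \]
and let $\PS^k$ be the real polynomials of degree at most $k$, with
$\PS^{-1}=\{0\}$. We consider the nested spaces
\[ \VS^n:=\{g(\Op)q_n(\Op)^{-1}b : g\in\PS^{n-1}\}\subset N(A)^\perp . \]
By partial fractions (see \cite[Proposition~1]{KZ}), distinct finite parameters
give $\VS^n=\RS^n$. If $\alpha_n=\infty$ for odd $n$ and the other parameters
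are finite and distinct, then $\VS^n=\KRS^n$.

Since $A$ is injective on $\VS^n$, the functional $\|Ax-y\|$ has a unique
minimizer there. It is characterized by
\begin{equation}\label{galerkin}
x\in\VS^n,\qquad b-\Op x\perp\VS^n .
\end{equation}

\subsection{Representation by rational functions}
Every vector below has the form $f(\Op)b$, where $f$ is a rational function
without poles in $[0,\infty)$, and we use one letter for the vector and the
function. With the spectral measure $\mu$ of $\Op$ and $b$ we have
\[ \skp{f,g}=\int fg\,d\mu . \]
As $b\perp N(A)$, there is no mass at $0$. Hence $\int wf^2\,d\mu>0$ if the
vector $f$ is nonzero and $w$ is positive on $(0,\infty)$. Let $n_*\le\infty$
be the number of points in the support of $\mu$. A nonzero function whose
numerator has degree less than $n_*$ represents a nonzero vector, and so
$\dim\VS^n=\min\{n,n_*\}$. We shall repeatedly use the identity
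\begin{equation}\label{diff}
\frac{\lambda}{\ell_n(\lambda)}-\frac{\xi}{\ell_n(\xi)}
=\frac{\lambda-\xi}{\ell_n(\lambda)\,\ell_n(\xi)} .
\end{equation}

\section{A two-term recursion}\label{sec:two}
In a rational step of \cite{KZ}, the Tikhonov inverse is applied to a
combination of the residual and the last search direction $p_{n-1}$. This
relies on step $n-1$ being a Krylov step. The restriction disappears if
$p_{n-1}$ is replaced by $u_{n-1}=\ell_{n-1}(\Op)p_{n-1}$, which leads to
Algorithm~\ref{alg:two}.

\begin{algorithm}[ht]
\caption{Rational CG method for $\VS^n$.}\label{alg:two}
\begin{algorithmic}[1]
\STATE $x_0=u_0=0$, $r_0=b$
\FOR{$n=1,2,\ldots$, as long as $r_{n-1}\neq0$}
\STATE $t_n=\ell_n(\Op)^{-1}r_{n-1}$
\STATE $s_n=\ell_n(\Op)^{-1}u_{n-1}$
\STATE $\beta_n=-\skp{\Op p_{n-1},t_n}/\skp{\Op p_{n-1},s_n}$ if $n\ge2$, and
       $\beta_1=0$
\STATE $u_n=r_{n-1}+\beta_nu_{n-1}$, \quad $p_n=t_n+\beta_ns_n$
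\STATE $\eta_n=\skp{r_{n-1},p_n}/\skp{\Op p_n,p_n}$
\STATE $x_n=x_{n-1}+\eta_np_n$, \quad $r_n=r_{n-1}-\eta_n\Op p_n$
\ENDFOR
\end{algorithmic}
\end{algorithm}

A step takes one product and, if it is rational, two solves. Six vectors
$x,r,u,s,t,\Op p$ suffice because $p_n$ may overwrite $t_n$. Clearly
$r_n=b-\Op x_n$. In terms of functions, the recursion starts from $r_0=1$,
$u_0=0$ and reads
\begin{equation}\label{rec}
u_n=r_{n-1}+\beta_nu_{n-1},\qquad p_n=\frac{u_n}{\ell_n},\qquad
r_n=r_{n-1}-\eta_n\frac{\lambda}{\ell_n}u_n .
\end{equation}
By induction,
\begin{equation}\label{numer}
r_n=\frac{\pi_n}{q_n},\quad u_n=\frac{\phi_n}{q_{n-1}},\quad
p_n=\frac{\phi_n}{q_n},\qquad
\pi_n\in\PS^n,\ \ \pi_n(0)=1,\ \ \phi_n\in\PS^{n-1}.
\end{equation}
In particular $p_n,x_n\in\VS^n$.

\begin{theorem}\label{th:two}
Let $\alpha_1,\alpha_2,\ldots\in(0,\infty]$ be arbitrary. For every integer
$1\le n\le n_*$, step $n$ of Algorithm~\ref{alg:two} is well defined,
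$p_n\ne0$, and
\begin{equation}\label{orth}
\Op p_n\perp\VS^{n-1},\qquad r_n\perp\VS^n .
\end{equation}
Consequently $x_n$ minimizes $\|Ax-y\|$ over $\VS^n$. If $n_*<\infty$, the
algorithm stops after step $n_*$ with the minimum-norm least-squares solution.
\end{theorem}
\begin{proof}
We use induction on $n$. By \eqref{numer} and $n-1<n_*$, we have
$r_{n-1}\ne0$. For $n=1$ the claims on $p_1=\ell_1(\Op)^{-1}b$ are obvious. For
$n\ge2$, consider
\[ W:=\{\ell_ng/q_{n-1}: g\in\PS^{n-3}\}, \]
a subspace of $\VS^{n-1}$ of codimension one. For $w=\ell_ng/q_{n-1}\in W$, the
induction hypothesis gives
\[ \skp{\Op t_n,w}=\skp{r_{n-1},\lambda g/q_{n-1}}=0,\qquad
   \skp{\Op s_n,w}=\skp{\Op p_{n-1},g/q_{n-2}}=0 . \]
On the other hand,
\[ \skp{\Op s_n,p_{n-1}}
   =\int\frac{\lambda\ell_{n-1}}{\ell_n}\,p_{n-1}^2\,d\mu>0 . \]
Thus $\beta_n$ is defined and $p_{n-1}\notin W$, so that
$\VS^{n-1}=W+\R p_{n-1}$. The vector $\Op p_n$ is orthogonal to $W$, and it is
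orthogonal to $p_{n-1}$ by the choice of $\beta_n$. This is the first part of
\eqref{orth}. If $p_n=0$, then $u_n=0$ and
\[ 0=\skp{u_n,p_{n-1}}=\beta_n\int\ell_{n-1}p_{n-1}^2\,d\mu . \]
This forces $\beta_n=0$ and $r_{n-1}=u_n=0$, a contradiction.

Hence $p_n\ne0$, the number $\eta_n$ is defined, and $\VS^n=\VS^{n-1}+\R p_n$.
The residual $r_n$ is orthogonal to $\VS^{n-1}$ because $r_{n-1}$ and $\Op p_n$
are, and it is orthogonal to $p_n$ by the choice of $\eta_n$. This proves
\eqref{orth}, and \eqref{galerkin} gives the minimizing property. If $n=n_*$,
then $\VS^n$ contains every vector $f(\Op)b$. Therefore $r_n=0$, and
$x_n\in N(A)^\perp$ solves the normal equation.
\end{proof}

\begin{proposition}\label{pr:zeros}
For $1\le n\le n_*$, the polynomials $\pi_n$ and $\phi_n$ have the exact
degrees $n$ and $n-1$, all their zeros are positive, and they have no common
zero. Moreover, $\eta_n\ne0$, and $\beta_n\ne0$ if $n\ge2$.
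\end{proposition}
\begin{proof}
Both polynomials are nonzero. By \eqref{orth}, $\pi_n$ is orthogonal to
$\PS^{n-1}$ for the measure $q_n^{-2}d\mu$, and $\phi_n$ is orthogonal to
$\PS^{n-2}$ for $\lambda(q_nq_{n-1})^{-1}d\mu$. As orthogonal polynomials of
positive measures on $(0,\infty)$, they change sign there $n$ and $n-1$ times,
respectively. This gives the degrees and the location of the zeros.

If $\eta_n=0$, then $\pi_n=\ell_n\pi_{n-1}$ has only $n-1$ positive zeros,
which is impossible. Suppose $\beta_n=0$ with $n\ge2$, so that
$p_n=r_{n-1}/\ell_n$. Take a zero $\theta$ of $\pi_{n-1}$ and put
$f=r_{n-1}/(\lambda-\theta)\in\VS^{n-1}$. Then \eqref{orth} and \eqref{diff}
yield the contradiction
\[ 0=\skp{\Op p_n,f}-\frac{\theta}{\ell_n(\theta)}\skp{r_{n-1},f}
   =\frac1{\ell_n(\theta)}\int\frac{r_{n-1}^2}{\ell_n}\,d\mu>0 . \]
Finally, for $n\ge2$, a common positive zero of $r_n$ and $u_n$ is by
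\eqref{rec} also one of $r_{n-1}$ and $u_{n-1}$. Since $u_1=1$, there is none.
\end{proof}

\begin{remark}
Theorem~\ref{th:two} provides a short recursion for the aggregation method.
For $\KRS^n$ it reproduces the iterates of \cite{KZ}, with two terms instead of
three in the Krylov steps. If $\alpha_n=\alpha_{n-1}$, then $s_n=p_{n-1}$ needs
no solve, which explains the cost of Grimm's method \cite{Grimm}.
\end{remark}

\section{A method with one solve per step}\label{sec:one}
From now on we consider $N\le n_*$ steps, of which $K$ are rational, and we
assume as in \cite{KZ} that \emph{the finite parameters are pairwise distinct}.
Proposition~\ref{pr:zeros} then has two consequences for a rational step $j$.
The values $r_{j-1}(\xi_j)$ and $u_j(\xi_j)$ are finite and nonzero, and for
$n\ge j$ the functions $p_n$, $r_n$, and $x_n=(1-r_n)/\lambda$ have a pole at
$\xi_j$.

Our aim is to obtain $s_j$ without a solve. For a rational step $j>n$, define
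the \emph{kernel vector}
\begin{equation}\label{kernel}
\kappa_n^j:=\frac{r_n(\xi_j)\,u_n-u_n(\xi_j)\,r_n}{\lambda-\xi_j}.
\end{equation}
Since $\ell_j=(\lambda-\xi_j)/\alpha_j$, the case $n=j-1$ can be written as
\begin{equation}\label{nosolve}
s_j=\frac{\alpha_j\,\kappa_{j-1}^j+u_{j-1}(\xi_j)\,t_j}{r_{j-1}(\xi_j)} .
\end{equation}
The numbers $r_n(\xi_j)$, $u_n(\xi_j)$, $p_n(\xi_j)$ come from \eqref{rec} with
$\lambda=\xi_j$ and cost only scalar operations. The kernel vectors obey a
formula of Christoffel--Darboux type.

\begin{proposition}\label{pr:cd}
We have $\kappa_0^j=0$ and, for $1\le n<j$,
\[ \kappa_n^j=\beta_n\kappa_{n-1}^j+\eta_n\,p_n(\xi_j)\,p_n . \]
\end{proposition}
\begin{proof}
Write $\xi=\xi_j$ and let $\Delta_n$ be the numerator in \eqref{kernel}. Then
$\Delta_0=0$. We insert the last equation of \eqref{rec}, use \eqref{diff}, and
then insert the first equation:
\begin{align*}
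\Delta_n&=r_{n-1}(\xi)u_n-u_n(\xi)r_{n-1}+\eta_n(\lambda-\xi)p_n(\xi)p_n\\
&=\beta_n\Delta_{n-1}+\eta_n(\lambda-\xi)p_n(\xi)p_n .\qedhere
\end{align*}
\end{proof}

\subsection{Packing the kernel vectors}
Updating one kernel vector for each future rational step would remove the
second solve, but it would take as much memory as a full basis. We therefore
store only linear combinations of kernel vectors, and we separate them by
products when they are needed. After step $n$, a \emph{packet} is a vector
\[ w_n[c]:=\sum_jc_j\kappa_n^j, \]
stored together with its real coefficients $c_j$. The sum runs over rational
steps $j>n$, and $\{j:c_j\ne0\}$ is the \emph{support} of the packet. We use
three operations.

\emph{Advancing.} If $n$ is not in the support, Proposition~\ref{pr:cd} gives
\begin{equation}\label{advance}
w_n[c]=\beta_nw_{n-1}[c]+\eta_n\Big(\sum_jc_jp_n(\xi_j)\Big)p_n .
\end{equation}

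\emph{Filtering.} For $i$ in the support, let $c'_j=(\xi_j-\xi_i)c_j$. By
\eqref{kernel},
\begin{equation}\label{filter}
w_n[c']=(\Op-\xi_iI)\,w_n[c]-\Big(\sum_jc_jr_n(\xi_j)\Big)u_n
+\Big(\sum_jc_ju_n(\xi_j)\Big)r_n .
\end{equation}
As the $\xi_j$ are distinct, this deletes exactly the index $i$ from the
support. It costs one product.

\emph{Subtracting.} If a packet with support $\{j\}$ is at hand, then $j$ is
deleted from any other packet by subtracting a multiple of it.

Algorithm~\ref{alg:one} arranges these operations according to the binomial
schedule of \cite{Griewank}. It is called with a nonempty set $J$ consisting of
the next $|J|$ rational steps, a packet $w$ with support $J$, and integers
$m,\rho\ge0$ with $|J|\le\binom{m+\rho}{m}$. After every step of
Algorithm~\ref{alg:two}, all packets still in storage are advanced by
\eqref{advance}.

\begin{algorithm}[ht]
\caption{$\Sweep(w,J,m,\rho)$: rational CG with one solve per step.}
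\label{alg:one}
\begin{algorithmic}[1]
\IF{$J=\{j\}$}
\STATE Perform the remaining Krylov steps before step $j$.
\STATE Delete $j$ from all other packets by subtracting multiples of $w$.
\STATE Perform step $j$, taking $s_j$ from \eqref{nosolve} with
       $\kappa_{j-1}^j=w/c_j$ and discarding $w$.
\ELSE
\STATE Let $J_1$ consist of the first
       $\min\{|J|-1,\binom{m-1+\rho}{m-1}\}$ elements of $J$, and let
       $J_2=J\setminus J_1$.
\STATE Copy $w$ to $w'$ and apply \eqref{filter} to $w'$ for each $i\in J_2$.
\STATE $\Sweep(w',J_1,m-1,\rho)$
\STATE $\Sweep(w,J_2,m,\rho-1)$
\ENDIF
\end{algorithmic}
\end{algorithm}

To treat the first $\sigma$ rational steps in this way, we let $J$ be their set
and start before step $1$ with $c_j=1$ for $j\in J$. This packet is free of
cost, since $w_0[c]=0$. Any steps after the sweep are done as in
Algorithm~\ref{alg:two}.

\begin{theorem}\label{th:one}
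Let $N\le n_*$ and let $\alpha_1,\ldots,\alpha_N\in(0,\infty]$ be given in
advance, with $K$ finite and pairwise distinct members. Let $1\le\sigma\le K$
and $m,\rho\ge0$ be integers with $\sigma\le\binom{m+\rho}{m}$. Then the method
just described computes, in this order, the minimizers $x_1,\ldots,x_N$ of
$\|Ax-y\|$ over $\VS^1,\ldots,\VS^N$ with at most
\[ 2K-\sigma\ \text{ solves},\qquad N+\rho\sigma\ \text{ products},\qquad
   m+7\ \text{ stored vectors}, \]
and $O((m+1)\sigma)$ stored scalars besides the parameters. For $\sigma=K$,
each rational step takes one solve. One may choose
$m=\rho=\lceil\log_2\sigma\rceil$, or any $m\ge1$ and
$\rho=\lfloor m\sigma^{1/m}\rfloor$.
\end{theorem}
\begin{proof}
We show by induction on $|J|$ that $\Sweep(w,J,m,\rho)$ does the following. It
carries out Algorithm~\ref{alg:two} up to step $\max J$ with one solve for each
$j\in J$, discards $w$, and deletes exactly the indices in $J$ from the other
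stored packets. It filters at most $\rho|J|$ times, and it holds at most $m$
packets at a time beyond the number stored at the call.

For $|J|=1$, this follows from \eqref{nosolve} and \eqref{advance}. The latter
applies in step $j$ because $j$ has just been deleted from all remaining
supports. If $|J|\ge2$, then $m,\rho\ge1$, both $J_1$ and $J_2$ are nonempty,
and Pascal's rule gives $|J_2|\le\binom{m+\rho-1}{m}$. After filtering, $w'$
has support $J_1$, so the first recursive call is legitimate. When it returns,
$w$ has support $J_2$, which consists of the next rational steps, so the second
call is legitimate too. The number of additional packets is at most $1+(m-1)$
during the first call and $m$ during the second. The number of filter
operations is at most
\[ |J_2|+\rho|J_1|+(\rho-1)|J_2|=\rho|J| . \]
This completes the induction.

The iterates are those of Algorithm~\ref{alg:two}, so Theorem~\ref{th:two}
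applies. We store its six vectors and at most $m+1$ packets. Filtering happens
between steps, when the storage of $s$ is free to receive the product. The
scalars are the packet coefficients and the values of $r_n,u_n,p_n$ at up to
$\sigma$ points. The two choices of $m$ and $\rho$ are admissible because
$\binom{m+\rho}{m}\ge(1+\rho/m)^m$ for $m\ge1$.
\end{proof}

\begin{remark}
For instance, $K=20$ rational steps can be done with $10$ vectors and $K=252$
with $12$ vectors, at an average of at most $3$ and $5$ extra products per
rational step. The discrepancy principle needs no further product, since
\[ \|Ax_n-y\|^2=\|Ax_{n-1}-y\|^2-\eta_n\skp{r_{n-1},p_n}. \]
The convergence results of \cite{Kin} for $\RS^n$ and $\KRS^n$ depend only on
the iterates, so they remain valid under the assumptions made there.
\end{remark}

\section{A lower bound}\label{sec:lower}
We now ask whether the overhead in Theorem~\ref{th:one} can be avoided. In this
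section, $A$ is a fixed compact operator of infinite rank, and
$\lambda_1,\lambda_2,\ldots$ are the distinct positive eigenvalues of $\Op$.
Then $\mu=\sum_i\mu_i\delta_{\lambda_i}$, and we call $y$ \emph{admissible} if
all $\mu_i$ are positive. For such data $n_*=\infty$, and a vector determines
the rational function that represents it. The symbols
$x_n,r_n,u_n,p_n,\beta_n,\eta_n$ keep their meaning from
Algorithm~\ref{alg:two}.

\begin{definition}\label{def:model}
A \emph{method with $M$ registers} stores $M\ge1$ vectors, initially
$b,0,\ldots,0$. Each of its instructions does one of the following:
\begin{itemize}
\item it reads the inner product of two registers;
\item it overwrites a register with a real linear combination of the registers;
\item it overwrites a register with $\Op v$ or with $(\Op+\alpha I)^{-1}v$,
      where $v$ is a register and $\alpha>0$ is arbitrary;
\item it outputs a register.
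\end{itemize}
The next instruction is an arbitrary function of $A$, the parameters, the
earlier instructions, and the inner products read so far. For every admissible
$y$, the method must output $x_1,\ldots,x_N$ in this order and then stop.
\end{definition}

Only products and solves are counted, and scalar work and scalar memory are
unlimited. The methods in the table of the introduction can all be written in
this form.

A register can acquire a pole at $\xi_j$ only through a solve with $\alpha_j$.
Hence, when $x_n$ is output, each finite $\alpha_j$ with $j\le n$ has been used
in a solve. We call a rational step $j$ \emph{single} if $\alpha_j$ is used
exactly once in the whole run. A run with at most $2K-\sigma$ solves has at
least $\sigma$ single steps. The idea of the proof is that a single step has to
be prepared by polynomial relations among the registers, and that one operation
can create a new relation at only one degree.

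\subsection{Relations between stored vectors}
Let $\F$ be the field of real rational functions, and let $F\in\F^L$ be a
nonzero column. A \emph{relation} of $F$ is a vector $z$ of polynomials with
$z^TF=0$, and its degree is the largest degree of its entries. Let
$\ZS_k(F)\subset\F^L$ be the $\F$-span of the relations of degree at most $k$.
Let $\PS^kF$ be the real space of all $z^TF$ with $z\in(\PS^k)^L$. The next
statement is a standard fact on minimal bases \cite{Forney}, and we include the
short proof.

\begin{proposition}\label{pr:basis}
There are at most $L-1$ relations $z_i$, of degrees $d_i$, such that for every
$k\ge0$ those with $d_i\le k$ form an $\F$-basis of $\ZS_k(F)$. Moreover,
\begin{equation}\label{dim}
\dim_\F\ZS_k(F)=L-\dim\PS^kF+\dim\PS^{k-1}F .
\end{equation}
\end{proposition}
\begin{proof}
The relations of degree at most $k$ form a real space of dimension
$(k+1)L-\dim\PS^kF$. Let $C_k\subset\R^L$ be the space of their coefficients of
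$\lambda^k$. This coefficient vanishes precisely for the relations of degree at
most $k-1$, so $\dim C_k$ is the right-hand side of \eqref{dim}. Multiplication
by $\lambda$ shows $C_{k-1}\subset C_k$. Choose the $z_i$ successively so that
the leading coefficients of those with $d_i\le k$ form a basis of $C_k$. The
vectors $\lambda^{-d_i}z_i$ have independent limits as $\lambda\to\infty$, so
the $z_i$ are independent over $\F$. They lie in a hyperplane of $\F^L$, so
there are at most $L-1$ of them. Cancelling leading coefficients one degree at
a time expresses each relation of degree at most $k$ by the $z_i$ with
$d_i\le k$.
\end{proof}

We fix such relations for every $F$. A \emph{move} passes from $F$ to a nonzero
column $F'=BF$. In a \emph{linear move}, $B$ is any real matrix; this covers
copying, combining, reordering, and deleting entries. In an \emph{operator
move}, $B$ keeps $F$ and appends $\lambda f$ or $f/(\lambda+\alpha)$ for one
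entry $f$ of $F$. A move is \emph{$k$-regular} if
$B^T\ZS_k(F')\subset\ZS_k(F)$.

\begin{proposition}\label{pr:regular}
A linear move is $k$-regular for all $k$. An operator move is $k$-regular for
all $k\ge1$ with at most one exception.
\end{proposition}
\begin{proof}
For real $B$, the matrix $B^T$ maps relations to relations without raising the
degree. For an operator move, $\PS^kF'$ is spanned by $\PS^kF$ and one more
function, namely $\lambda^{k+1}f$ or $f/(\lambda+\alpha)$. Hence
$\varepsilon_k:=\dim\PS^kF'-\dim\PS^kF\in\{0,1\}$ for $k\ge0$. From
$\PS^{k+1}F=\PS^kF+\lambda\PS^kF$ and the same identity for $F'$, we see that
$\varepsilon_k=0$ implies $\varepsilon_{k+1}=0$. Thus
$\varepsilon_k=\varepsilon_{k-1}$ for all $k\ge1$ but at most one. For these
$k$, \eqref{dim} gives $\dim\ZS_k(F')=\dim\ZS_k(F)+1$. Therefore $\ZS_k(F')$ is
spanned by $\ZS_k(F)\times\{0\}$ and the relation of degree one that defines
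the new entry. The matrix $B^T$ maps the former to $\ZS_k(F)$ and the latter
to zero.
\end{proof}

We describe a run of a method by moves. Let $v_1,\ldots,v_M$ be the registers
at the moment when $x_n$ is output, and put
\[ F_n:=(v_1,\ldots,v_M,r_n,u_n)^T . \]
For $2\le n\le N$ we pass from $F_{n-1}$ to $F_n$ in four stages.
\begin{enumerate}
\item Append a copy of the register that was output as $x_{n-1}$.
\item Apply the instructions of the method to the first $M$ entries until $x_n$
      is output. A product or solve is an operator move followed by a linear
      move.
\item Append $u_n,p_n,\lambda p_n,r_n$, formed from the entries
      $r_{n-1},u_{n-1}$ by \eqref{rec}.
\item Delete the entries that do not belong to $F_n$.
\end{enumerate}
Stages 1, 3, and 4 serve the analysis only. Stage 3 needs one operator move,
because $\lambda p_n=\alpha_n(u_n-p_n)$ in a rational step and $p_n=u_n$ in a
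Krylov step. If the run has $T$ products and solves, there are thus at most
$T+N$ operator moves.

Fix $n$. Multiplying the matrices of the moves expresses each later entry as
$\gamma^TF_n$ with a definite $\gamma\in\F^M\times\F^2$. For a register or a
copy of one, $\gamma=(h,0)$, and we call $h$ its \emph{coefficient vector
relative to $n$}. For the entries of stage 3, the first $M$ components vanish.
In particular, for $j>n$ the entry $u_j$ has $\gamma=(0,\omega)$, where
\begin{equation}\label{omega}
u_j=\omega_1r_n+\omega_2u_n
\end{equation}
is the expression obtained by running \eqref{rec} from $r_n,u_n$. The entry
$p_j$ has $\gamma=(0,\omega/\ell_j)$.

Finally, take the relations $z_i$ of $F_n$ with $d_i\le k$ as the columns of a
matrix, and write
\[ Z_{n,k}=\begin{bmatrix}Z'_{n,k}\\ Z''_{n,k}\end{bmatrix},\qquad
   D_n(k):=\sum_{d_i\le k}d_i , \]
where $Z'_{n,k}$ has $M$ rows and $Z''_{n,k}$ has two. Every minor of $Z_{n,k}$
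has degree at most $D_n(k)$. If $Z'=Z'_{n,k}$ is injective at a real point
$\xi$, then
\[ G_{n,k}:=Z''_{n,k}\big((Z')^TZ'\big)^{-1}(Z')^T \]
is defined, has no pole at $\xi$, and satisfies
\begin{equation}\label{graph}
z''=G_{n,k}\,z'\qquad\text{for all }(z',z'')\in\ZS_k(F_n).
\end{equation}
A matrix without columns counts as injective, and then $G_{n,k}=0$.

\subsection{Choice of the data}
For a rational step $j\ge2$ we define, with $p_1=1/\ell_1$,
\[ \Lambda_j(f):=\int\frac{\lambda\,p_1f}{\lambda-\xi_j}\,d\mu . \]
The next two propositions say that this functional singles out the correct
right-hand side for the solve with $\alpha_j$, and that it cannot be known
before that solve.

\begin{proposition}\label{pr:second}
Let $j$ be a rational step, $1\le n<j$, and let $\omega$ be as in
\eqref{omega}. Then $\omega$ has no pole at $\xi_j$, and
$f=\omega_1(\xi_j)r_n+\omega_2(\xi_j)u_n$ satisfies $f(\xi_j)\ne0$ and
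$\Lambda_j(f)=0$.
\end{proposition}
\begin{proof}
The only denominators in $\omega$ are $\ell_{n+1},\ldots,\ell_{j-1}$, and
$f(\xi_j)=u_j(\xi_j)\neq0$. For $n<i<j$, \eqref{diff} and \eqref{orth} give
\[ \Lambda_j\Big(\frac{\lambda}{\ell_i}u_i\Big)
  -\frac{\xi_j}{\ell_i(\xi_j)}\Lambda_j(u_i)
  =\frac{\skp{\Op p_1,p_i}}{\ell_i(\xi_j)}=0 . \]
So the numbers $\Lambda_j(r_i)$ and $\Lambda_j(u_i)$ follow the recursion
\eqref{rec} with $\lambda=\xi_j$, from index $n$ up to $\Lambda_j(u_j)$. Hence
$\Lambda_j(f)=\Lambda_j(u_j)=\skp{\Op p_1,p_j}/\alpha_j=0$.
\end{proof}

\begin{proposition}\label{pr:perturb}
Let $y$ be admissible and let $j\ge2$ be a rational step. Let $H$ and $H'$ be
finite sets of rational functions without poles in $[0,\infty)\cup\{\xi_j\}$,
and suppose $f(\xi_j)\ne0$ for $f\in H'$. Then there are admissible data for
which $\int h\,d\mu$ is the same as for $y$ for all $h\in H$, and
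$\Lambda_j(f)\ne0$ for all $f\in H'$.
\end{proposition}
\begin{proof}
For $f\in H'$, write the integrand of $\Lambda_j(f)$ as
$c_f/(\lambda-\xi_j)+h_f$, where $c_f=\xi_jp_1(\xi_j)f(\xi_j)\ne0$ and $h_f$
has no pole at $\xi_j$. The span $U$ of $H$ and the $h_f$ does not contain
$1/(\lambda-\xi_j)$. A rational function that vanishes at all $\lambda_i$ is
zero, so the evaluations at the $\lambda_i$ span the dual of the
finite-dimensional space $U+\R(\lambda-\xi_j)^{-1}$. Hence there is a signed
measure $\nu$ on finitely many $\lambda_i$ that annihilates $U$ and satisfies
$\int(\lambda-\xi_j)^{-1}d\nu=1$. For small $|\epsilon|$, the measure
$\mu+\epsilon\nu$ belongs to admissible data, obtained by rescaling finitely
many singular components of $y$. This change adds $\epsilon c_f$ to
$\Lambda_j(f)$, so every sufficiently small $\epsilon\ne0$ will do.
\end{proof}

Consider the first solve with $\alpha_j$ in a run. Let $x_n$, $n\ge1$, be any
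iterate that was output before it; then $n<j$. Let $h$ be the coefficient
vector, relative to $n$, of the right-hand side of this solve. It has no pole
at $\xi_j$. For every $k\ge1$ such that $Z'_{n,k}(\xi_j)$ is injective, we call
\[ f=\zeta_1r_n+\zeta_2u_n,\qquad \zeta=G_{n,k}(\xi_j)\,h(\xi_j)\in\R^2, \]
a \emph{guess} for $j$. There are finitely many guesses, since $Z_{n,k}$ takes
finitely many values. They are determined by the instructions up to this solve
and by the functions $r_n,u_n$ of the iterates already output.

\begin{proposition}\label{pr:hard}
For every method with $M$ registers there are admissible data such that, for
every rational step $j$, each guess $f$ for $j$ with $f(\xi_j)\ne0$ satisfies
$\Lambda_j(f)\ne0$.
\end{proposition}
\begin{proof}
Start the method with any admissible data. Whenever it is about to use some
$\alpha_j$ for the first time and has already output $x_1,\ldots,x_n$ with
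$n\ge1$, change the data by Proposition~\ref{pr:perturb}. For $H'$ take the
guesses for $j$ that do not vanish at $\xi_j$. For $H$ take the integrands of
the inner products read so far, of the inner products defining $\beta_i,\eta_i$
for $i\le n$, and of the values $\Lambda_{j'}(f)$ for all earlier guesses. All
poles of these functions belong to parameters that have already been used in a
solve, so $\xi_j$ is not among them.

On the new data, the method executes the same instructions up to and including
this solve, and the functions $r_i,u_i$, $i\le n$, are unchanged. Therefore the
present and the earlier guesses are unchanged, and so are the earlier values
$\Lambda_{j'}(f)$. We continue with the new data. After at most $K$ changes,
the data have the required property.
\end{proof}

\subsection{Counting the operations}
\begin{proposition}\label{pr:key}
Take the data of Proposition~\ref{pr:hard}, and let $1\le n\le N$ and $k\ge1$
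satisfy $D_n(k)<n$. Then there are at most $D_n(k)$ single steps $j>n$ such
that all moves from $F_n$ to $F_j$ are $k$-regular.
\end{proposition}
\begin{proof}
We drop the indices $n,k$ from $Z,Z',Z'',G,D$. We first show that the columns
of $Z'$ are independent over $\F$. Otherwise, take a minimal dependent set of
columns, say $d$ of them, and $d-1$ rows of $Z'$ on which they have rank $d-1$.
The signed maximal minors of this submatrix, padded with zeros, form a vector
$c\ne0$ with $Z'c=0$ (for $d=1$, a unit vector). The entries of $Z''c$ are, up
to sign, minors of $Z$, so they have degree at most $D<n$. They do not both
vanish, because $Z$ has independent columns. Thus $Z''c$ is a nonzero relation
of degree less than $n$ between $r_n=\pi_n/q_n$ and $u_n=\ell_n\phi_n/q_n$.
This is impossible, since by Proposition~\ref{pr:zeros} the polynomial $\pi_n$
has degree $n$ and is coprime to $\ell_n\phi_n$.

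Hence some maximal minor of $Z'$ is a nonzero polynomial of degree at most $D$,
and $Z'(\xi)$ is injective for all but at most $D$ points $\xi$. The $\xi_j$
are distinct, so it remains to show that $Z'(\xi_j)$ is not injective for any
$j$ as in the statement.

Suppose that it is. After stage 3 of step $j$, the output register, the copy of
$x_{j-1}$, and the entry $p_j$ satisfy the relation $x_j-x_{j-1}-\eta_jp_j=0$
of degree zero. Transporting it back through the $k$-regular moves gives
\[ (g,\,-\eta_j\omega/\ell_j)\in\ZS_k(F_n), \]
where $g$ is the difference of the coefficient vectors of the two outputs
relative to $n$. By \eqref{graph},
\begin{equation}\label{residue}
-\eta_j\,\omega=G\,\ell_j\,g .
\end{equation}
At $\xi_j$, the left-hand side is finite and nonzero by
Propositions~\ref{pr:zeros} and~\ref{pr:second}, the matrix $G$ is finite, and
$\ell_j$ vanishes. So $g$ has a pole at $\xi_j$, and the only solve with
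$\alpha_j$ must come after the output of $x_n$.

Let $h$ be the coefficient vector of the right-hand side of that solve. Every
coefficient vector has at most a simple pole at $\xi_j$, with residue in
$\R h(\xi_j)$. Indeed, there is no such pole before the solve, the solve
produces $h/(\lambda-\xi_j)$, and the property is preserved by linear
combinations, products, and solves with other parameters. Evaluating
\eqref{residue} at $\xi_j$ now shows that $\omega(\xi_j)$ is a nonzero multiple
of $G(\xi_j)h(\xi_j)$. By Proposition~\ref{pr:second}, the corresponding guess
$f$ has $f(\xi_j)\ne0$ and $\Lambda_j(f)=0$. This contradicts the choice of the
data.
\end{proof}

Averaging this estimate over all degrees $k$ gives the lower bound.

\begin{theorem}\label{th:lower}
Let $A$ be compact with infinite rank, and let
$\alpha_1,\ldots,\alpha_N\in(0,\infty]$ have $K$ finite and pairwise distinct
members. For every method with $M$ registers there are admissible data with the
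following property. If on these data the method performs $T$ products and
solves in total, of which at most $2K-\sigma$ are solves for an integer
$\sigma\ge18^{M+1}$, then
\begin{equation}\label{lower}
T+N\ \ge\ \frac{M+1}{36}\,\sigma^{1+1/(M+1)} .
\end{equation}
\end{theorem}
\begin{proof}
Take the data of Proposition~\ref{pr:hard}. There are at least $\sigma$ single
steps. Let $S$ consist of the last $a:=\lceil\sigma/2\rceil$ of them, so that
$n\ge a$ for $n\in S$. Put
\[ \Gamma:=\tfrac19\sigma^{1/(M+1)}-1\ \ge\ \tfrac1{18}\sigma^{1/(M+1)}
   \ \ge\ 1 . \]
For real $\tau\ge1$, let $E_n(\tau):=D_n(\lfloor\tau\rfloor)+1$, and let
$\chi(\tau)$ be the number of moves that are not
$\lfloor\tau\rfloor$-regular. By Proposition~\ref{pr:regular},
$\int_1^\infty\chi\,d\tau\le T+N$. We estimate from both sides the quantity
\[ \Phi:=\int_1^{\Gamma a}\#\{n\in S: \Gamma E_n(\tau)\le\tau\}\,
   \frac{d\tau}{\tau} . \]

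Fix $\tau\in[1,\Gamma a]$. The moves that are not
$\lfloor\tau\rfloor$-regular cut the sequence $F_1,\ldots,F_N$ into at most
$\chi(\tau)+1$ blocks. If $n\in S$ and $\Gamma E_n(\tau)\le\tau$, then
\[ D_n(\lfloor\tau\rfloor)\le\tau/\Gamma-1<a\le n . \]
By Proposition~\ref{pr:key}, at most $\tau/\Gamma-1$ single steps follow $n$ in
its block. Each block therefore contains at most $\tau/\Gamma$ such indices
$n$, and
\begin{equation}\label{above}
\Phi\le\frac1\Gamma\int_1^{\Gamma a}(\chi+1)\,d\tau\le\frac{T+N}{\Gamma}+a .
\end{equation}

Now fix $n\in S$ and extend $E_n$ by zero to $(0,1)$. By
Proposition~\ref{pr:basis} with $L=M+2$, this function is a sum of at most
$M+2$ step functions, each of which jumps from $0$ to some $d\ge1$ at
$\tau=d$. (One of them accounts for the added $1$.) Let
$\psi(\tau):=\max\{1,\Gamma E_n(\tau)/\tau\}$. Each step raises $\psi$ by at
most $\Gamma$, and so it raises $\ln\psi$ by at most $\ln(1+\Gamma)$. Between
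the jumps, $\ln\psi$ has derivative $-1/\tau$ where $\psi>1$ and is zero
elsewhere. Since $\ln\psi$ starts at zero and stays nonnegative,
\[ \int_{\{\Gamma E_n(\tau)>\tau\}}\frac{d\tau}{\tau}\le(M+2)\ln(1+\Gamma). \]
Summing over $n\in S$ and using $\Gamma a\ge(1+\Gamma)\sigma/4$, we obtain
\begin{align*}
\Phi&\ge a\big(\ln(\Gamma a)-(M+2)\ln(1+\Gamma)\big)\\
&\ge a\big(\ln(\sigma/4)-(M+1)\ln(1+\Gamma)\big)
 =a\big((M+1)\ln9-\ln4\big).
\end{align*}
As $M+1\ge2$ and $2(\ln9-1)>1+\ln4$, the last expression is at least $a(M+2)$.
With \eqref{above} this yields $T+N\ge(M+1)a\Gamma$, and \eqref{lower} follows.
\end{proof}

For $M\ge8$, Theorem~\ref{th:one} saves $\sigma$ solves with
$T\le3N+(M-7)\sigma^{1+1/(M-7)}$. In the range $\sigma\ge18^{M+1}$, the two
bounds thus agree up to an absolute factor, an additive term $O(N)$, and eight
registers. The following consequences cover both $\RS^n$ and $\KRS^n$.

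\begin{corollary}\label{cor}
In the setting of Theorem~\ref{th:lower}, let $N\le2K+1$ and $N\to\infty$, and
let $T$ denote the worst-case number of products and solves of a method.
\begin{enumerate}
\item If $M$ is fixed and $T=O(N)$, then for some data the method performs at
least $2K-O(K^{1-1/(M+2)})$ solves.
\item Among the methods that never use more than $K$ solves, the smallest value
of $M+T/N$ is of exact order $\log N$.
\end{enumerate}
\end{corollary}
\begin{proof}
The first claim follows by solving \eqref{lower} for $\sigma$. For the second,
take $\sigma=K$. Either $M+1>\log_{18}K$, or \eqref{lower} applies. In the
latter case, $(M+1)K^{1/(M+1)}\ge\ln K$ gives $T+N\ge\frac1{36}K\ln K$. The
upper bound is Theorem~\ref{th:one} with $m=\rho=\lceil\log_2K\rceil$.
\end{proof}

\subsection{Parameters that are not known in advance}
Theorem~\ref{th:one} uses the future parameters. We finally show that a
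logarithmic overhead is impossible without this knowledge.

\begin{proposition}\label{pr:online}
Let $n\ge2$, and let a method with $M$ registers learn $\alpha_n$ only after it
has output $x_{n-1}$. Suppose that, for all admissible data and every finite
$\alpha_n\notin\{\alpha_1,\ldots,\alpha_{n-1}\}$, it then outputs $x_n$ after
at most one solve and $\rho$ products. Then $M(\rho+1)\ge n-1$.
\end{proposition}
\begin{proof}
Fix admissible data, and let $V$ be the column of registers at the output of
$x_{n-1}$. Let $\xi_n<0$ be any point that is not a pole of $V$. The solve must
use $\alpha_n=-\xi_n$, and its right-hand side $v$ must have $v(\xi_n)\ne0$.
Until the output of $x_n$, all registers lie in
$U:=\PS^\rho V+\R\,v/(\lambda-\xi_n)$. Hence $p_n=t_n+\beta_ns_n\in U$.

By Proposition~\ref{pr:perturb} with $H'=\{u_n\}$, we can change the data so
that the run up to this solve and all $\beta_i,\eta_i$ with $i<n$ stay the
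same, while $\Lambda_n$ no longer vanishes on the old $u_n$. It does vanish on
the new $u_n$, as seen in the proof of Proposition~\ref{pr:second}. Therefore
$\beta_n$ has changed, whereas $t_n$, $s_n$, and $U$ have not. It follows that
$t_n,s_n\in U$, and \eqref{nosolve} gives $\kappa_{n-1}^n\in U$. By
Proposition~\ref{pr:cd},
\[ \kappa_{n-1}^n=\sum_{i=1}^{n-1}
   \beta_{i+1}\cdots\beta_{n-1}\,\eta_i\,p_i(\xi_n)\,p_i . \]
This function has no pole at $\xi_n$, so it lies in $\PS^\rho V$. The factors
$\beta_{i+1}\cdots\beta_{n-1}\eta_i$ are nonzero, and the $p_i$ are linearly
independent. As $\xi_n$ varies over infinitely many points, these functions
thus span $\VS^{n-1}$. Hence $n-1\le\dim\PS^\rho V\le M(\rho+1)$.
\end{proof}

\begin{remark}
The lower bounds concern methods that deliver every iterate exactly, as the
rational CG method does. A single prescribed iterate $x_N$ in $\RS^N$ or
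$\KRS^N$ can be had with $K$ solves, $O(N)$ products, and $O(1)$ vectors by
\cite[Proposition~3]{Kin}. Methods that only approximate the iterates, or that
inspect the coordinates of vectors, are outside Definition~\ref{def:model}.
\end{remark}

\section{Conclusion}
The rational CG method extends to all sequences of rational and Krylov steps.
For distinct parameters that are fixed in advance, its second Tikhonov solve
can be exchanged for logarithmically many stored vectors and, on average,
logarithmically many products per step. For the mixed and the aggregation
spaces, and within the class of Definition~\ref{def:model}, this overhead has
optimal order, while recursions with bounded storage and bounded work per step
need asymptotically both solves. How the filter operation \eqref{filter}
behaves in floating-point arithmetic remains to be studied.

\end{document}
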